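# Limits of Noise-robust Kochen-Specker Contextuality and Its Advantage under Context-independent Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly a Kochen-Specker (KS) set can violate the noise-robust noncontextuality inequalities whose bound is the weighted max-predictability $\beta$. Yadavalli and Kunjwal, Quantum 6, 839 (2022), linked this hypergraph invariant to one-shot classical communication with a receiver restricted to *context-independent guessing*. We prove that every KS set of $n$ projectors, of any ranks and in any finite dimension, has $\beta\geq\frac13[n\ln(n+1)]^{-1/3}$, and that the exponent $1/3$ is optimal. For every $\varepsilon>0$ and every sufficiently large power of two $d$, a random construction gives a KS set of $O_\varepsilon(d^3)$ vectors in $\mathbb C^d$ with $\beta\leq(1+\varepsilon)\ln d/d$. No KS set in $\mathbb C^d$, however large, has $\beta<\ln d/d$. Relative to classical strategies with context-independent guessing, the largest factor by which the zero-error strategy of Cubitt *et al.* can raise the success probability of an $n$-input channel is therefore $n^{1/3}$, up to logarithmic factors. On the channels we construct, this advantage survives at every visibility above $(1+\varepsilon)\ln d/d$, which asymptotically matches the steering threshold for projective measurements.

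## 1 Introduction

Once a resource for a quantum advantage has been identified, one wants to know how large the advantage can be and how complicated an experiment must be to exhibit it. We address both questions for the noise-robust form of Kochen-Specker (KS) contextuality [1].

Spekkens' notion of noncontextuality [2] does not assume that measurements respond deterministically. Kunjwal and Spekkens [3] showed that a KS set nevertheless yields a testable inequality, with noncontextual bound $5/6$ for the 18-vector set. Kunjwal [4, 5] extended this to general hypergraphs. The inequality reads ${\rm Corr}\leq\beta$, where ${\rm Corr}$ is a source-measurement correlation that equals $1$ in the ideal quantum experiment and $\beta$ is the weighted max-predictability. Yadavalli and Kunjwal [6] then gave $\beta$ a role in communication. They studied the entanglement-assisted strategy of Cubitt *et al.* [7] under a constraint called context-independent guessing (CIG). They showed that, on suitable channels, ${\rm Corr}>\beta$ implies an advantage over all classical strategies obeying it. The size of this advantage and its tolerance to noise depend on how small $\beta$ can be.

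Making $\beta$ small requires much more than excluding deterministic assignments, so large violations of traditional KS inequalities [8] do not suffice. Ramanathan [9] observed that the familiar KS sets admit assignments with values in $\{0,\frac12,1\}$, which forces $\beta\geq\frac12$. He also obtained sets that exclude this and other finite sets of values [9, 10]. Gleason's theorem [11], combined with the compactness argument of Pitowsky and of Hrushovski and Pitowsky [12], constrains all assignments, but that argument gives no bound on the number of vectors. Outside the hypergraph framework, Marvian [13] found a noise threshold for preparation contextuality at fidelity $H_d/d$, where $H_d=1+\frac12+\dots+\frac1d$. Karmakar *et al.* [14] derived from the hidden matching problem an inequality whose noncontextual bound tends to $\frac12$. We know of no earlier KS sets of size polynomial in $d$ for which $\beta$ was shown to tend to zero.

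We obtain three results.

- We prove that a hypergraph with $n$ vertices that can be realized by projectors has $\beta\geq\frac13[n\ln(n+1)]^{-1/3}$ (Theorem 1). For nonprojective measurements the same bound holds with an extra factor ${\rm Corr}^2$.

- For large powers of two $d$, we construct KS basis sets of $O_\varepsilon(d^3)$ vectors with $\beta\leq(1+\varepsilon)\ln d/d$ (Theorem 2). This value is asymptotically the least possible in dimension $d$, including the constant. The number of vectors is the least possible for this value, up to a factor $O_\varepsilon(\ln^4d)$.

- We deduce the largest advantage of the Cubitt *et al.* strategy over classical CIG strategies (Theorem 3). It is $(1+o(1))\,d/\ln d$ in dimension $d$, along powers of two, and $n^{1/3}$ up to logarithms for $n$ channel inputs. The CIG constraint is essential here: without it, entanglement gains at most a factor $e/(e-1)$ for equiprobable messages [15].

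Section 2 recalls the definitions. Section 3 gives the lower bounds on $\beta$, and Section 4 gives the construction. Section 5 applies both to communication, and Section 6 lists open questions. The two longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Contextuality scenarios and the weighted max-predictability

A *scenario* $\Gamma$ is a finite hypergraph with vertex set $X$, in which every vertex lies in some hyperedge. We write $n=|X|$. A *probabilistic model* is a function $\xi:X\to[0,1]$ that sums to $1$ on every hyperedge $f$. For a probability distribution $p$ on the hyperedges, define

$$
{\rm Pred}(\xi)\equiv\sum_fp(f)\max_{x\in f}\xi(x),\qquad \beta(\Gamma,p)\equiv\max_\xi{\rm Pred}(\xi),
\tag{1}
$$

where $\xi$ ranges over all probabilistic models.

A *quantum experiment* on $\Gamma$ assigns to each vertex an operator $E_x\geq0$ on a finite-dimensional Hilbert space, with $\sum_{x\in f}E_x=I$ for every $f$. For each $f$ with $p(f)>0$, it also specifies subnormalized states $\{\sigma_{x|f}\}_{x\in f}$ that sum to a density operator $\rho$ independent of $f$. The noncontextuality inequality of Ref. [5] is

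$$
{\rm Corr}\equiv\sum_fp(f)\sum_{x\in f}{\rm Tr}(\sigma_{x|f}E_x)\ \leq\ \beta(\Gamma,p).
\tag{2}
$$

If the $E_x$ are projectors on $\mathbb C^d$, we call them a *projective realization* of $\Gamma$. Taking $\sigma_{x|f}=E_x/d$ then gives ${\rm Corr}=1$, a violation by the factor $1/\beta$. When $\beta<1$ there is no $\{0,1\}$-valued model, so the projectors form a KS set.

Following Ref. [6], a *KS basis set* is a family of pairwise disjoint orthonormal bases from which one cannot choose one vector per basis with no two chosen vectors orthogonal. Vectors that differ by a phase are identified.

### 2.2 Classical channels and context-independent guessing

The hypergraph $H(\mathcal N)$ of a channel $\mathcal N$ has the inputs as its vertices. Each output $y$ gives a hyperedge $X_y=\{x:\mathcal N(y|x)>0\}$. An encoding is a family of disjoint sets $X^{(m)}$ of inputs. Message $m$ has prior probability $p(m)$, and Alice sends it by entering some $x\in X^{(m)}$. Bob guesses an input $x'\in X_y$, and they succeed if $x'\in X^{(m)}$. We write $S$ for the success probability.

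The CIG constraint requires the probability of guessing $x'$ to be the same for all outputs $y$ with $x'\in X_y$. Let $\eta(x,x')\equiv\sum_{y:\,x'\in X_y}\mathcal N(y|x)$. The best classical success probability under CIG is [6, Section 7.2]

$$
S^{\max}_{\rm Cl(CIG)}=\max_\xi\sum_mp(m)\max_{x\in X^{(m)}}\sum_{x'\in X^{(m)}}\eta(x,x')\,\xi(x'),
\tag{3}
$$

where $\xi$ ranges over the probabilistic models on $H(\mathcal N)$.

The *scenario of the task*, $\Gamma$, is $H(\mathcal N)$ with the sets $X^{(m)}$ included as hyperedges of weight $p(m)$. Since $\eta(x,x)=1$,

$$
S^{\max}_{\rm Cl(CIG)}\geq\beta(\Gamma,p).
\tag{4}
$$

Let $\eta_{\max}$ be the largest $\eta(x,x')$ over distinct inputs of the same message. If every $X^{(m)}$ is already a hyperedge of $H(\mathcal N)$, then Eq. (3) also gives

$$
S^{\max}_{\rm Cl(CIG)}\leq\eta_{\max}+(1-\eta_{\max})\,\beta(\Gamma,p).
\tag{5}
$$

If $\Gamma$ has a projective realization, the Cubitt *et al.* strategy applies. The parties share a maximally entangled state. Alice measures $\{E_x^T\}_{x\in X^{(m)}}$ and enters her outcome into the channel, and Bob measures $\{E_{x'}\}_{x'\in X_y}$. This strategy obeys CIG and has $S=1$.

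## 3 Lower bounds on the weighted max-predictability

### 3.1 The limit set by the dimension

We first record what is possible with an unlimited number of vectors. The following benchmark combines a Haar average familiar from Refs. [13, 16] with the compactness argument of Ref. [12].

**Proposition 1.** *If $\Gamma$ has a projective realization on $\mathbb C^d$, then $\beta(\Gamma,p)\geq H_d/d$ for every $p$. For $d\geq3$, the infimum of $\beta$ over all such $(\Gamma,p)$ equals $H_d/d$.*

*Proof.* The squared moduli of the coordinates of a Haar-random unit vector $\psi$ are distributed as $d$ independent standard exponential variables divided by their sum. The sum has mean $d$ and is independent of these ratios, and the largest of the exponentials has mean $H_d$. Hence $\mathbb E\max_j|\psi_j|^2=H_d/d$. Every projective measurement can be refined to a basis, so the model $x\mapsto\langle\psi|E_x|\psi\rangle$ has expected predictability at least $H_d/d$.

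For the converse, let $p$ be uniform on $q$ independent Haar-random bases. The predictability of a pure state is a $2$-Lipschitz function of the state. By the law of large numbers, it converges uniformly to $H_d/d$ as $q\to\infty$. Fix bases for which it is always below $H_d/d+\varepsilon$. By convexity, the same holds for mixed states.

Gleason's theorem states that, for $d\geq3$, a nonnegative function on rays that sums to $1$ on every orthonormal basis is given by a density operator. Consider the compact space of all functions from rays to $[0,1]$. The closed condition ${\rm Pred}(\xi)\geq H_d/d+\varepsilon$ is thus inconsistent with the closed conditions expressing normalization on each basis. It is therefore inconsistent with finitely many of them. Those bases and the original $q$ form the required scenario. $\square$

### 3.2 The limit set by the number of vertices

The next bound does not involve the dimension.

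**Theorem 1.** *Let $\Gamma$ be a scenario with $n$ vertices, and let $p$ be any distribution on its hyperedges. Every quantum experiment on $\Gamma$ satisfies*

$$
{\rm Corr}^2\leq3\,[n\ln(n+1)]^{1/3}\,\beta(\Gamma,p).
\tag{6}
$$

*In particular, if $\Gamma$ has a projective realization, then $\beta(\Gamma,p)\geq\frac13[n\ln(n+1)]^{-1/3}$.*

*Proof.* See Appendix A. $\square$

The proof perturbs the model ${\rm Tr}(\rho E_x)$ in favour of randomly selected outcomes. The perturbed operator need not be positive, because only $n$ probabilities must remain nonnegative. The fluctuations of these probabilities are controlled by $\beta$ itself. A small $\beta$ thus permits a large perturbation, which produces a predictable model.

## 4 KS basis sets of cubic size are asymptotically optimal

### 4.1 The construction

Let $d=2^k\geq4$. Label the standard basis of $\mathbb C^d$ by $j\in\mathbb F_2^k$, and fix an order on the labels. Write $U=\{\pm1,\pm i\}$. We use three kinds of bases.

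**Flat bases.** For $z\in U^d$ and $a\in\mathbb F_2^k$, define $z^a\in U^d$ by $z^a_j=(-1)^{a\cdot j}z_j$. The vectors $z^a/\sqrt d$, as $a$ varies, form an orthonormal basis $B_z$.

**Pair bases.** For $j<l$ and $t\in U$, let
$$u_{jl}^t=(|j\rangle+t|l\rangle)/\sqrt2.$$
For each $h\neq0$, the vectors with $j+l=h$ and $t=\pm1$ form an orthonormal basis. So do those with $j+l=h$ and $t=\pm i$. This gives $2(d-1)$ pair bases.

**Mixed bases.** For $z\in U^d$ and $h\neq0$, the map $O_{z,h}:|j\rangle\mapsto\bar z_jz_{j+h}|j+h\rangle$ is a Hermitian involution. For $j+l=h$ and $t=\bar z_jz_l$, direct calculation gives

$$
O_{z,h}\,z^a=(-1)^{a\cdot h}z^a,\qquad O_{z,h}\,u_{jl}^{\pm t}=\pm u_{jl}^{\pm t}.
$$

We thus have two eigenbases of $O_{z,h}$, and we may take one eigenspace from each. For each sign $\tau=\pm1$ this gives an orthonormal basis

$$
f_{z,h,\tau}=\big\{z^a/\sqrt d:(-1)^{a\cdot h}=\tau\big\}\ \cup\ \big\{u_{jl}^{-\tau\bar z_jz_l}:j<l,\ j+l=h\big\}.
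\tag{7}
$$

Given $z_1,\dots,z_N\in U^d$, let $\Gamma_d$ be the scenario whose hyperedges are the pair bases, the flat bases $B_{z_m}$, and all the mixed bases $f_{z_m,h,\tau}$. The mixed bases introduce no new vectors.

The two kinds of vectors are familiar. For $d=4$, the real ones are 20 of Peres's 24 rays [17]. Real flat bases and real pair bases are the measurements used in the Khot-Vishnoi and hidden matching games [18]. Here we use the mixed bases to control every probabilistic model.

### 4.2 Every probabilistic model is a quadratic form on the flat vectors

**Lemma 1.** *For every probabilistic model $\xi$ on $\Gamma_d$, there is a Hermitian matrix $C$ with zero diagonal such that*

$$
\xi(s/\sqrt d)=\frac{1+s^\dagger Cs}{d}\qquad\text{for all }s=z_m^a.
\tag{8}
$$

*Proof.* For $j<l$, the function $t\mapsto\xi(u^t_{jl})-\xi(u^{-t}_{jl})$ on $U$ is real and odd. It therefore equals $2\,{\rm Re}(C_{jl}t)$ for a unique complex number $C_{jl}$. Set $C_{lj}=\overline{C_{jl}}$ and $C_{jj}=0$.

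Let $z=z_m$ and $h\neq0$. Subtracting the normalization conditions of $f_{z,h,+}$ and $f_{z,h,-}$ gives

$$
\sum_a(-1)^{a\cdot h}\,\xi(z^a/\sqrt d)=\sum_{j<l,\ j+l=h}2\,{\rm Re}(C_{jl}\bar z_jz_l).
$$

For $h=0$, the sum on the left equals $1$. Fourier inversion on $\mathbb F_2^k$ yields Eq. (8). $\square$

### 4.3 Random flat bases make every model unpredictable

Lemma 1 does not say that $C$ comes from a quantum state. It is constrained only by finitely many nonnegativity conditions. The next theorem shows that $O(d^2)$ random flat bases supply enough of them.

**Theorem 2.** *For every $\varepsilon>0$ there is an integer $K$ such that the following holds for all sufficiently large powers of two $d$, with $N=Kd^2$. For some choice of $z_1,\dots,z_N\in U^d$, the $q=N+2(d-1)$ flat and pair bases form a KS basis set of at most $(K+1)d^3$ vectors, and*

$$
\beta(\Gamma_d,p)\leq(1+\varepsilon)\frac{\ln d}{d}.
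\tag{9}
$$

*Here $p$ may be uniform on all $q$ bases, or uniform on the $N$ flat bases.*

*Proof.* See Appendix B. $\square$

Since $H_d>\ln d$, Proposition 1 shows that Eq. (9) is asymptotically optimal. The size is nearly optimal too. By Theorem 1, a scenario with a projective realization in any dimension and with $\beta\leq2\ln d/d$ must have
$$n\ln(n+1)\geq\Big(\frac{d}{6\ln d}\Big)^3,$$
so that $n=\Omega(d^3/\ln^4d)$.

**Corollary 1.** *Let $\beta_{\min}(n)$ be the infimum of $\beta(\Gamma,p)$ over all $p$ and all scenarios with at most $n$ vertices that have a projective realization. There are absolute constants $c_1,c_2>0$ such that, for all $n\geq2$,*

$$
c_1\,(n\ln n)^{-1/3}\leq\beta_{\min}(n)\leq c_2\,n^{-1/3}\ln n.
$$

*Proof.* The lower bound follows from Theorem 1. For the upper bound, apply Theorem 2 with $\varepsilon=1$ and the largest power of two $d$ satisfying $(K+1)d^3\leq n$. Small values of $n$ are covered by enlarging $c_2$. $\square$

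## 5 One-shot success probability under context-independent guessing

### 5.1 The largest advantage of the Cubitt *et al.* strategy

**Theorem 3.**

1. *Consider a channel with $n$ inputs, an encoding and a prior. Suppose that the scenario of the task has a projective realization on $\mathbb C^d$, so that entanglement achieves $S=1$. Then*
$$
S^{\max}_{\rm Cl(CIG)}\geq\max\Big\{\frac{H_d}{d},\ \frac13[n\ln(n+1)]^{-1/3}\Big\}.
$$

2. *For every $\varepsilon>0$ and every sufficiently large power of two $d$, there is such a task with $O_\varepsilon(d^3)$ inputs and*
$$
S^{\max}_{\rm Cl(CIG)}\leq(1+\varepsilon)\frac{\ln d}{d}.
$$
*Its projectors have rank one, its encoding partitions the inputs, and its prior is uniform.*

*Proof.* Part 1 follows from Eq. (4), Proposition 1 and Theorem 1.

For part 2, take $\Gamma_d$ from Theorem 2, with $\varepsilon/2$ in place of $\varepsilon$. Let $X$ be its vertex set, and let $B_1,\dots,B_q$ be its flat and pair bases. The channel inputs are the pairs $(x,b)\in X\times\{0,1\}$, and $(x,b)$ is represented by the vector $x$. Distinct inputs may thus carry the same vector, as in Ref. [19]. There are $2q$ equiprobable messages, encoded by the sets $B_m\times\{b\}$.

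The outputs are the sets $f\times\{b\}$, for all hyperedges $f$ of $\Gamma_d$, together with the sets

$$
y(x,b)=\{(x,b)\}\cup\big((B_m\setminus\{x\})\times\{1-b\}\big),\qquad x\in B_m.
$$

Each output is represented by an orthonormal basis. On input $(x,b)$, the channel returns $y(x,b)$ with probability $1-1/d$. Otherwise it returns a uniformly random output containing $(x,b)$.

The hyperedges of the channel are exactly these outputs, and they include the encoding sets. The set $y(x,b)$ contains no other input from the message of $(x,b)$, so $\eta_{\max}\leq1/d$. A probabilistic model restricts to a model on $\Gamma_d$ for each value of $b$. Equation (5) therefore gives

$$
S^{\max}_{\rm Cl(CIG)}\leq\frac1d+\Big(1+\frac\varepsilon2\Big)\frac{\ln d}{d},
$$

which proves the claim for large $d$. $\square$

### 5.2 The tolerance to noise is asymptotically optimal

Replace the maximally entangled state $\Phi_d$ by the isotropic state $v\Phi_d+(1-v)I/d^2$. The same measurements give $S\geq v$. The advantage in part 2 of Theorem 3 thus persists for all $v>(1+\varepsilon)\ln d/d$.

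Conversely, suppose that $v\leq(H_d-1)/(d-1)$. The isotropic state then has a local hidden state model for all projective measurements by Alice [16]. Each hidden state, measured by Bob, defines a probabilistic model on $H(\mathcal N)$, so the success probability is bounded by Eq. (3). At these visibilities the Cubitt *et al.* strategy gives no advantage on any channel. The two thresholds agree asymptotically, up to the factor $1+\varepsilon$.

The same tolerance is attained by a simpler channel, which satisfies the condition $\eta_{\min}=\eta_{\max}$ used in Ref. [6]. Its inputs are the vertices of $\Gamma_d$, and its output is a uniformly random hyperedge containing the input. The messages are the $N$ flat bases, with a uniform prior. Each flat vector lies in $d$ hyperedges, and two vectors of the same flat basis share $d/2$ of them. Hence $\eta=1/2$, and

$$
S=\frac{1+{\rm Corr}}2\geq\frac{1+v}2,\qquad S^{\max}_{\rm Cl(CIG)}=\frac{1+\beta(\Gamma_d,p)}2.
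$$

## 6 Discussion and outlook

We have determined the growth rate of the largest violation of Eq. (2) by a KS set: $n^{1/3}$ up to logarithms in the number of projectors, and $d/H_d$ as a supremum in dimension $d\geq3$. One family of sets approaches both limits.

The results also measure how restrictive CIG can be. On the channels of Theorem 3, part 2, classical CIG strategies succeed with vanishing probability, whereas an unconstrained classical code succeeds with probability at least $1-1/e$ [15]. The unbounded advantage is an advantage over strategies obeying CIG, which include all those that are both preparation and measurement noncontextual [6].

Several questions remain.

1. The bounds in Corollary 1 differ by a factor of order $(\ln n)^{4/3}$. What is the exact order of $\beta_{\min}(n)$?

2. Can ${\rm Corr}^2$ be replaced by ${\rm Corr}$ in Theorem 1, up to logarithms? Our bound leaves open whether nonprojective experiments with ${\rm Corr}\to0$ can have a ratio ${\rm Corr}/\beta$ growing as a higher power of $n$.

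3. Our choice of flat bases is random, and the constants are large. Is there an explicit choice of cubic size? How small can $\beta$ be made for two or three qubits with a practical number of vectors?

4. For a qutrit, how many vectors are needed to come within $\varepsilon$ of the infimum $H_3/3=11/18$?

## Appendix A: Proof of Theorem 1

Write $\beta=\beta(\Gamma,p)$. On Hermitian operators, $\langle A,B\rangle={\rm Tr}(\rho^{1/2}A\rho^{1/2}B)$ is a symmetric positive semidefinite bilinear form. Define

$$
G(x,x')=\langle E_x,E_{x'}\rangle,\qquad r(x)={\rm Tr}(\rho E_x),\qquad w(x)=\sum_{f\ni x}p(f).
$$

Then $G(x,x')\geq0$, and $\sum_{x'\in f}G(x,x')=r(x)$ for every hyperedge $f$. In particular, $G(x,x')\leq r(x)$.

Let $X_+=\{x:r(x)>0\}$. The function $r$ is a probabilistic model, and so is $\xi_{x'}=G(\cdot,x')/r(x')$ for each $x'\in X_+$. Every probabilistic model $\xi$ satisfies

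$$
\sum_xw(x)\xi(x)^2=\sum_fp(f)\sum_{x\in f}\xi(x)^2\leq{\rm Pred}(\xi)\leq\beta.
\tag{A1}
$$

**Eliminating the sources.** Put $\kappa=\sum_xw(x)G(x,x)$. We use the argument of Barnum and Knill [20]. Since $\sigma_{x|f}\leq\rho$, we can write $\sigma_{x|f}=\rho^{1/2}A_{x|f}\rho^{1/2}$ with $0\leq A_{x|f}\leq I$. Then
$$\sum_{x\in f}\langle A_{x|f},A_{x|f}\rangle\leq\sum_{x\in f}{\rm Tr}\,\sigma_{x|f}=1.$$
The Cauchy-Schwarz inequality gives

$$
{\rm Corr}=\sum_fp(f)\sum_{x\in f}\langle A_{x|f},E_x\rangle\leq\sqrt\kappa.
\tag{A2}
$$

**A random model.** For $x\in X_+$, let $b_x$ be independent Poisson variables with means $r(x)$, and let $c_x=\sqrt{w(x)/r(x)}$. Define

$$
Y(x')=\sum_{x\in X_+}c_x\,(b_x-r(x))\,G(x,x'),\qquad
T=\max\Big\{0,\ \max_{x'\in X_+}\frac{-Y(x')}{r(x')}\Big\}.
$$

Both $Y$ and $r$ vanish outside $X_+$, so $\zeta=Y+Tr$ is nonnegative everywhere. On every hyperedge it sums to $Z+T$, where
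$$Z=\sum_{x\in X_+}c_x(b_x-r(x))\,r(x)$$
has mean zero. Thus $\zeta$ is $Z+T$ times a probabilistic model, and

$$
\mathbb E\,{\rm Pred}(\zeta)\leq\beta\,\mathbb ET.
\tag{A3}
$$

**Bounding $T$.** For $\lambda\geq0$,
$$\mathbb Ee^{-\lambda(b_x-r(x))}=e^{r(x)(e^{-\lambda}-1+\lambda)}\leq e^{r(x)\lambda^2/2}.$$
For $\theta>0$ and $x'\in X_+$, independence and Eq. (A1) therefore give

$$
\mathbb Ee^{-\theta Y(x')/r(x')}\leq\exp\Big(\frac{\theta^2}2\sum_xw(x)\xi_{x'}(x)^2\Big)\leq e^{\theta^2\beta/2}.
$$

By Jensen's inequality, $e^{\theta\mathbb ET}\leq(n+1)e^{\theta^2\beta/2}$. Optimizing $\theta$ yields

$$
\mathbb ET\leq\sqrt{2\beta\ln(n+1)}.
\tag{A4}
$$

**Bounding the predictability from below.** Fix a hyperedge $f$. The sums in this step run over $x\in f\cap X_+$. The variable $k_f=\sum_xb_x$ is Poisson with mean $1$, so $\mathbb E[1/(k_f+1)]=1-e^{-1}$. Since $\zeta\geq0$ and $\zeta\geq Y$,

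$$
\max_{x\in f}\zeta(x)\geq\sum_x\frac{b_x}{k_f}\,Y(x),
$$

where the right side is read as $0$ when $k_f=0$.

A Poisson variable $b$ with mean $\mu$ satisfies $\mathbb E[bF(b)]=\mu\,\mathbb EF(b+1)$. Increasing $b_x$ by one increases $Y(x)$ by $c_xG(x,x)$. Using also $Y(x)\geq-Tr(x)$, we obtain

$$
\begin{aligned}
\mathbb E\max_{x\in f}\zeta(x)&\geq\sum_xr(x)\,\mathbb E\,\frac{Y(x)+c_xG(x,x)}{k_f+1}\\
&\geq(1-e^{-1})\sum_xr(x)c_xG(x,x)-\mathbb ET\sum_xr(x)^2.
\end{aligned}
$$

Average over $f$ with weights $p(f)$, and apply Eq. (A1) to the model $r$. This gives

$$
\mathbb E\,{\rm Pred}(\zeta)\geq(1-e^{-1})\sum_{x\in X}w(x)^{3/2}r(x)^{1/2}G(x,x)-\beta\,\mathbb ET.
$$

Since $r(x)\geq G(x,x)$, the sum is at least $\sum_x[w(x)G(x,x)]^{3/2}$. By convexity, this is at least $\kappa^{3/2}/\sqrt n$. Combining with Eqs. (A3) and (A4),

$$
(1-e^{-1})\,\frac{\kappa^{3/2}}{\sqrt n}\leq2\beta\sqrt{2\beta\ln(n+1)}.
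$$

Hence $\kappa^3\leq8(1-e^{-1})^{-2}\beta^3n\ln(n+1)\leq27\beta^3n\ln(n+1)$. Equation (A2) now gives Eq. (6). $\square$

## Appendix B: Proof of Theorem 2

Throughout, $s$ and $z_1,\dots,z_N$ are independent and uniform on $U^d$, and $L=\ln d$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. For Hermitian $A$, put

$$
g_A(s)=s^\dagger As-{\rm Tr}A.
$$

Then $\mathbb Eg_A=0$. If $A$ has zero diagonal, then also $\mathbb Eg_A^2=\|A\|_2^2$.

We first show that the matrices $C$ of Lemma 1 have bounded norm, and that $u^\dagger Cu$ is at most about $1$ for unit vectors $u$ with small entries. We then show that only such directions contribute to the predictability at leading order.

### B.1 Moment estimates

These are standard estimates of Hanson-Wright type (see, e.g., Ref. [21]). We include their short proofs.

**Lemma 2.**

1. *If $M\geq0$ and $\|M\|<1$, then $\mathbb Ee^{s^\dagger Ms}\leq\det(I-M)^{-1}$.*
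2. *If $A$ is Hermitian and $\|A\|\leq1/3$, then $\mathbb Ee^{g_A}\leq e^{8\|A\|_2^2}$.*
3. *If $C$ is Hermitian with zero diagonal, then $\mathbb E|g_C|\geq\|C\|_2/70$.*

*Proof.* For real $\alpha,\alpha'$,
$$\tfrac12(\cosh2\alpha+\cosh2\alpha')=\cosh(\alpha+\alpha')\cosh(\alpha-\alpha')\leq e^{\alpha^2+\alpha'^2}.$$
Applying this to each coordinate gives

$$
\mathbb Ee^{2{\rm Re}(u^\dagger s)}\leq e^{|u|^2}\qquad\text{for all }u\in\mathbb C^d.
\tag{B1}
$$

For part 1, let $\gamma$ be a standard complex Gaussian vector. Then

$$
\mathbb E_se^{s^\dagger Ms}=\mathbb E_\gamma\mathbb E_se^{2{\rm Re}(\gamma^\dagger M^{1/2}s)}\leq\mathbb E_\gamma e^{\gamma^\dagger M\gamma}=\det(I-M)^{-1}.
$$

For part 2, let $P_J$ project onto a uniformly random subset $J$ of the coordinates, and put $A_J=P_JA(I-P_J)$. Then $g_A(s)=4\,\mathbb E_J{\rm Re}(s^\dagger A_Js)$. Apply Jensen's inequality, and then apply Eq. (B1) to the coordinates in $J$. This gives
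$$\mathbb Ee^{g_A}\leq\mathbb E_J\mathbb E_se^{4|A_Js|^2}.$$
The matrix $M=4A_J^\dagger A_J$ has norm at most $4/9$, so $\det(I-M)^{-1}\leq e^{2{\rm Tr}M}\leq e^{8\|A\|_2^2}$. Now use part 1.

For part 3, take $\|C\|_2=1$. Part 2 gives
$$\mathbb Eg_C^4\leq24\cdot81\,\mathbb E\cosh(g_C/3)\leq1944\,e^{8/9}<70^2.$$
The claim follows from Hölder's inequality, $1=\mathbb Eg_C^2\leq(\mathbb E|g_C|)^{2/3}(\mathbb Eg_C^4)^{1/3}$. $\square$

### B.2 What nonnegativity implies about $C$

Call a Hermitian matrix $C$ with zero diagonal *admissible* if $1+g_C(z_m)\geq0$ for all $m$. The matrices in Lemma 1 are admissible. Let $\nu(t)=\max\{0,-1-t\}$ denote the negative part of $1+t$.

**Lemma 3.** *Let $0<\delta_0\leq1$ and $N\geq(6000\,d/\delta_0)^2$. With probability at least $9/10$, every admissible $C$ satisfies*

$$
\|C\|_2\leq280,\qquad \mathbb E_s\,\nu(g_C(s))\leq\delta_0.
\tag{B2}
$$

*Proof.* Let

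$$
\Delta=\sup_C\Big[\mathbb E_s\nu(g_C(s))-\frac1N\sum_m\nu(g_C(z_m))\Big],
$$

where $C$ ranges over Hermitian matrices with zero diagonal and $\|C\|_2\leq300$. Taking $C=0$ shows that $\Delta\geq0$.

The symmetrization and contraction inequalities [22] state that, for any $1$-Lipschitz function $\nu$, such a supremum satisfies
$$\mathbb E\Delta\leq\frac2N\,\mathbb E\sup_C\sum_m\epsilon_mg_C(z_m),$$
where the $\epsilon_m$ are independent uniform signs. Since $g_C(z)={\rm Tr}[C(zz^\dagger-I)]$ and $\|zz^\dagger-I\|_2\leq d$,

$$
\mathbb E\Delta\leq\frac{600}N\,\mathbb E\Big\|\sum_m\epsilon_m(z_mz_m^\dagger-I)\Big\|_2\leq\frac{600\,d}{\sqrt N}\leq\frac{\delta_0}{10}.
$$

By Markov's inequality, $\Delta\leq\delta_0$ with probability at least $9/10$. Assume this event.

If $C$ is admissible and $\|C\|_2\leq300$, then $\mathbb E\nu(g_C)\leq\delta_0$. Since $\mathbb Eg_C=0$,

$$
\mathbb E|g_C|=2\,\mathbb E\max\{0,-g_C\}\leq2(1+\delta_0)\leq4.
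$$

Part 3 of Lemma 2 gives $\|C\|_2\leq280$. Finally, an admissible matrix of norm above $300$ could be scaled down to an admissible matrix of norm exactly $300$, which we have just excluded. $\square$

**Lemma 4.** *For every $\delta>0$ there is $\delta_0\in(0,1]$, independent of $d$, with the following property. If a Hermitian matrix $C$ with zero diagonal satisfies Eq. (B2), then $u^\dagger Cu\leq1+\delta$ for every unit vector $u$ with $\max_j|u_j|\leq\delta_0$.*

*Proof.* Suppose not. Then there is a sequence of pairs $(C,u)$, of possibly varying dimension, such that
$$\|C\|_2\leq280,\qquad \mathbb E\nu(g_C)\to0,\qquad \max_j|u_j|\to0,\qquad \lambda\equiv u^\dagger Cu>1+\delta.$$

Let $\omega$ be a centred circular complex Gaussian variable with $\mathbb E|\omega|^2=R\equiv2/\delta$. Put $\chi_\omega(s)=\exp(2i\,{\rm Re}(\bar\omega\,u^\dagger s))$. Then $\mathbb E_\omega\chi_\omega(s)=e^{-R|u^\dagger s|^2}$ lies in $(0,1]$, so

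$$
\mathbb E_\omega\mathbb E_s[(1+g_C)\chi_\omega]\geq-\mathbb E\nu(g_C)\to0.
\tag{B3}
$$

We now evaluate the left side. Fix $\omega$ and write $\omega u_j=\alpha_j+i\alpha_j'$. Define

$$
\phi_j=\frac{\cos2\alpha_j+\cos2\alpha'_j}2,\qquad \tilde u_j=\frac{\sin2\alpha_j+i\sin2\alpha'_j}{2\phi_j}.
$$

Far enough along the sequence, all the $\phi_j$ are positive. The function $\chi_\omega$ is a product over coordinates, and its $j$th factor has mean $\phi_j$. Multiplying that factor by $s_j$ changes its mean to $i\phi_j\tilde u_j$. Multiplying it by $\bar s_j$ changes its mean to $i\phi_j\overline{\tilde u_j}$. Since $C$ has zero diagonal,

$$
\mathbb E_s[(1+g_C)\chi_\omega]=\Big(\prod_j\phi_j\Big)\big(1-\tilde u^\dagger C\tilde u\big).
$$

Taylor expansion gives $\phi_j=1-|\omega u_j|^2+O(|\omega u_j|^4)$ and $\tilde u_j=\omega u_j+O(|\omega u_j|^3)$. Thus $\prod_j\phi_j\to e^{-|\omega|^2}$ and $|\tilde u-\omega u|\to0$. It follows that

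$$
\mathbb E_s[(1+g_C)\chi_\omega]-e^{-|\omega|^2}\big(1-\lambda|\omega|^2\big)\to0.
$$

Each of the two terms is bounded by $281$ in absolute value, for all $\omega$. By dominated convergence, the left side of Eq. (B3) equals

$$
\frac1{1+R}-\frac{\lambda R}{(1+R)^2}+o(1)\ \leq\ -\frac1{(1+R)^2}+o(1).
$$

This contradicts Eq. (B3). $\square$

### B.3 Selecting one vector from each flat basis

A *selection* is a sequence $a_1,\dots,a_N\in\mathbb F_2^k$. For a given selection, write

$$
s_m=z_m^{a_m},\qquad D=\frac1N\sum_ms_ms_m^\dagger-I.
$$

We control all selections at once by a net argument, as is usual for uncertainty relations between random bases [23].

**Lemma 5.** *Let $0<\delta\leq1/2$ and $N\geq d^2$, and let $d$ be sufficiently large in terms of $\delta$. With probability at least $1-e^{-N}$, every selection admits a decomposition*
$$D=\sum_r\mu_ru_ru_r^\dagger+D',$$
*where the $\mu_r$ are positive, the $u_r$ are unit vectors, and*

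$$
\sum_r\mu_r\leq(1+6\delta)L,\qquad\max_j|(u_r)_j|^2\leq\frac1{\delta^2L},\qquad\|D'\|_2\leq3\delta L.
$$

*Proof.* Let $\mathcal A$ be the set of Hermitian matrices $A$ with $\|A\|_2\leq L$ and $\mathbb Ee^{g_A}\leq e^{\delta L}$. Let $\mathcal A_0$ be a maximal $1/L$-separated subset of $\mathcal A$ in the norm $\|\cdot\|_2$. Comparing volumes in real dimension $d^2$ gives $|\mathcal A_0|\leq(1+2L^2)^{d^2}$.

For a fixed selection, the $s_m$ are independent and uniform on $U^d$, and $N\,{\rm Tr}(AD)=\sum_mg_A(s_m)$. For $A\in\mathcal A_0$, Markov's inequality therefore gives
$$\Pr[{\rm Tr}(AD)>t]\leq e^{N(\delta L-t)}.$$
Take $t=(1+\delta)L+\ln(1+2L^2)+1$, and apply a union bound over $\mathcal A_0$ and the $d^N$ selections. With probability at least $1-e^{-N}$, we have ${\rm Tr}(AD)\leq t$ in all these cases. Assume this event. Then every selection satisfies

$$
{\rm Tr}(AD)\leq t+\|D\|_2/L\qquad\text{for all }A\in\mathcal A.
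$$

If $D\neq0$, part 2 of Lemma 2 shows that $A=D/(3\|D\|_2)$ belongs to $\mathcal A$ for large $d$. Hence $(\frac13-\frac1L)\|D\|_2\leq t$. For large $d$ we conclude that

$$
\|D\|_2\leq5L,\qquad{\rm Tr}(AD)\leq(1+2\delta)L\quad\text{for all }A\in\mathcal A.
\tag{B4}
$$

Let the $\mu_r$ be the eigenvalues of $D$ that exceed $\delta^2L$, with orthonormal eigenvectors $u_r$. Let $D'$ be the rest of the spectral decomposition. By Eq. (B4), there are at most $25/\delta^4$ such eigenvalues. We verify the three bounds in turn.

First, take $A=(1-\delta)\sum_ru_ru_r^\dagger$. Its Hilbert-Schmidt norm is at most $5/\delta^2$, and part 1 of Lemma 2 gives $\mathbb Ee^{g_A}\leq\delta^{-25/\delta^4}$. So $A\in\mathcal A$ for large $d$, and Eq. (B4) yields
$$\sum_r\mu_r\leq\frac{1+2\delta}{1-\delta}\,L\leq(1+6\delta)L.$$

Second, $D+I$ is positive semidefinite with unit diagonal. Hence $(\mu_r+1)|(u_r)_j|^2\leq1$ for all $r$ and $j$.

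Third, the eigenvalues of $D'$ lie in $[-1,\delta^2L]$. For large $d$, the matrix $A=D'/(3\delta^2L)$ thus has $\|A\|\leq1/3$ and $\|A\|_2\leq5/(3\delta^2)$. It belongs to $\mathcal A$ for large $d$ by part 2 of Lemma 2. Equation (B4) gives $\|D'\|_2^2/(3\delta^2L)\leq2L$, so $\|D'\|_2\leq3\delta L$. $\square$

### B.4 Completing the proof

Let $\delta=\min\{1/2,\varepsilon/1000\}$, and take $\delta_0$ from Lemma 4. Set $K=\lceil(6000/\delta_0)^2\rceil$ and $N=Kd^2$.

Two flat bases $B_{z_m}$ and $B_{z_{m'}}$ share a ray only if $z_{m'}=t\,z_m^a$ for some $t\in U$ and $a\in\mathbb F_2^k$. The probability that this happens for any $m\neq m'$ is at most $4dN^2/4^d$, which tends to zero. For large $d$, we can therefore fix $z_1,\dots,z_N$ so that the flat bases are disjoint and the conclusions of Lemmas 3 and 5 both hold. The flat and pair bases are then pairwise disjoint, and they contain $qd\leq(K+1)d^3$ vectors.

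**The bound on $\beta$.** Let $\xi$ be a probabilistic model on $\Gamma_d$, and let $C$ be its matrix from Lemma 1. In each flat basis, select a vector on which $\xi$ is largest. For large $d$, the vectors $u_r$ of Lemma 5 have entries of modulus at most $\delta_0$. Lemmas 3, 4 and 5 then give

$$
\begin{aligned}
{\rm Tr}(CD)&\leq\sum_r\mu_r\,u_r^\dagger Cu_r+\|C\|_2\|D'\|_2\\
&\leq(1+\delta)(1+6\delta)L+840\,\delta L\\
&\leq(1+850\,\delta)L.
\end{aligned}
$$

By Eq. (8),

$$
\frac1N\sum_m\max_{x\in B_{z_m}}\xi(x)=\frac{1+{\rm Tr}(CD)}d\leq\frac{1+(1+850\,\delta)L}d.
$$

If $p$ is uniform on all $q$ bases, the pair bases add at most $2(d-1)/q\leq2/d$ to this bound. Since $850\,\delta<\varepsilon$, Eq. (9) holds for both choices of $p$ when $d$ is large.

**The KS basis set property.** Suppose that one could choose a vector from each of the $q$ bases with no two chosen vectors orthogonal. For each $h\neq0$, the vectors chosen from the two pair bases for $h$ must be supported on the same pair $\{j,l\}$. One of them has real $t$ and the other has imaginary $t$. For each $z=z_m$, exactly one of them is therefore of the form $u_{jl}^{\pm\bar z_jz_l}$.

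It follows that $f_{z,h,+}\cup f_{z,h,-}$ contains exactly two chosen vectors, one flat vector and one pair vector. Each of these two mixed bases contains at most one chosen vector, so each contains exactly one. The indicator function of the chosen vectors is thus a probabilistic model on $\Gamma_d$ with predictability $1$. This contradicts Eq. (9) for large $d$, so the $q$ bases form a KS basis set. $\square$
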